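\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exact Bayesian Incentive Compatibility\\ via Stable Fractional Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bei and Huang \cite{BH} turned any allocation algorithm for multi-parameter
agents with small, independent priors into an approximately Bayesian incentive
compatible (BIC) mechanism with almost the same welfare. Other work achieves
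exact BIC, but the known bounds on the number of calls to the algorithm are at
least quadratic in the inverse of the welfare loss. We show that the right
exponent is one. For $n$ independent agents, each with at most $\ell$
valuations taking values in $[0,1]$, we give an exactly BIC and ex post
individually rational mechanism that lowers each agent's expected value by at
most $\epsilon$ and makes $O(n^2\ell^3\log\ell/\epsilon)$ calls in every
execution. Conversely, no exactly BIC black-box reduction achieves this loss
with $\mathrm{poly}(n,\ell)\,\epsilon^{-c}$ expected calls for a constant
$c<1$, and one with no loss needs exponentially many calls in $n$.
\end{abstract}

\section{Introduction}

This paper asks how often a truthful mechanism has to run a given allocation
algorithm in order to match that algorithm's expected welfare.

Think of a cloud provider whose scheduler assigns machines to customers. The
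scheduler performs well on the demands seen in the past, but it was written
without regard to incentives, and each run is expensive. The provider would
like to wrap it in a truthful mechanism without opening it up. Such a wrapper
runs the scheduler on simulated inputs, and the less welfare it may lose, the
more runs it needs. This leads to our question:
\begin{quote}
{\em How fast must the number of calls to the algorithm grow, as the allowed
welfare loss goes to zero, if the mechanism is to be exactly truthful?}
\end{quote}

\paragraph{Bayesian setting.}
There are $n$ agents with independent valuations. Each prior is supported on
at most $\ell$ valuations, and values are scaled to lie in $[0,1]$.
Truthfulness means Bayesian incentive compatibility (BIC).

The main theorem of Bei and Huang \cite[Theorem 1]{BH} solves a fractional
assignment problem for each agent, whose weights are the agent's interim values
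under the algorithm. With exact weights their mechanism is BIC and loses no
welfare. With weights known to within $\epsilon$ it is $4\epsilon$-BIC and
loses at most $2n\epsilon$. They obtain such weights from about
$\epsilon^{-2}\log(n\ell/\epsilon)$ samples each.

Exact BIC was obtained by Hartline, Kleinberg and Malekian \cite{HKM} for
discrete types, and by Dughmi, Hartline, Kleinberg and Niazadeh \cite{DHKN}
for general types. These reductions also estimate interim values to accuracy
$\epsilon$ or better. The second one uses Bernoulli factories, so its number of
calls is bounded only in expectation. To our knowledge, no earlier reduction
for this problem has a bound better than quadratic in $1/\epsilon$, even if it
is only required to be $\epsilon$-BIC.

\paragraph{Our results and technique.}
We determine the exponent of $1/\epsilon$ in this setting.
\begin{itemize}
\item There is a polynomial-time reduction that is exactly BIC and ex post
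individually rational, has non-negative prices, and lowers each agent's
expected value by at most $\epsilon$. It makes $O(n^2\ell^3\log\ell/\epsilon)$
calls in every execution (Theorem \ref{thm:main}). The feasibility constraint
is arbitrary, and the bound does not depend on the smallest prior probability
or on how close two valuations are.
\item The same number of calls suffices when the priors can only be sampled.
For infinite type spaces with values in $[0,1]$, the number of calls is no
longer linear in $1/\epsilon$. It is still bounded in every execution, by a
polynomial in $n$, $1/\epsilon$ and a covering number of the type spaces
(Corollary \ref{cor:sampled}).
\item For every $\eta\in(0,1)$, an exactly BIC black-box reduction that loses
at most $n\epsilon$ needs $\Omega(\epsilon^{-(1-\eta)})$ expected calls,
already for constant $\ell$ and $n=O(\log(1/\epsilon))$. For the same $\ell$, a
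reduction with no loss needs $\Omega(\ell^{(1-\eta)n})$ calls
(Theorem \ref{thm:lower}). So the lossless guarantee of \cite{BH} cannot be
achieved efficiently from black-box access.
\end{itemize}
Our welfare guarantees are additive. We do not claim that the dependence on $n$
and $\ell$ is optimal.

With $O(1/\epsilon)$ samples the interim values cannot be estimated to accuracy
$\epsilon$, and we do not try. We place the actual profile of an agent's
opponents among the samples. The empirical values are then exact conditional
expectations for that agent. Doing this for all agents at once would be
circular, because each agent's input to the algorithm would depend on the
inputs of the others. We show that a smoothed assignment is so stable that the
actual profile has to be consulted only with a small, fixed probability. When
it is consulted, we regard that step as part of a new algorithm and treat the
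other agents with respect to the new algorithm. This recursion dies out fast
enough to keep both the cost and the loss small.

\paragraph{Related work.}
Bayesian black-box reductions begin with Hartline and Lucier \cite{HL}, who
treated single-parameter agents. Replacing a report by a surrogate with the
same distribution is the idea behind \cite{HL,BH,HKM}, and the replicas of
Section \ref{sec:sampled} are from \cite{HKM}. Entropy regularization was used
for truthfulness by Huang and Kannan \cite{HK}, and in BIC reductions by
Dughmi et al.\ \cite{DHKN} and Cai et al.\ \cite{COVZ}. Our regularizer is a
piecewise quadratic version of entropy.

We borrow two further ideas. Hiding the true state among independent samples
and solving the empirical problem is the method of Dughmi and Xu \cite{DX} for
Bayesian persuasion. Splitting a distribution into a part that ignores the
input and a residual is familiar from Markov chains \cite{Num} and differential
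privacy \cite{BBGN}. Paes Leme and Niazadeh \cite{PN} likewise pair a batch
estimate with a rarely used correction in their Bernoulli factories. Stability
of regularized transport has its own literature; see Schmitzer \cite{Sch} for
bounds on dual solutions. The main new ingredient here is the recursion, which
gives all agents the benefit of a hidden true sample at the same time.

On the negative side, Chawla, Immorlica and Lucier \cite{CIL} and Banihashem,
Hajiaghayi and Lucier \cite{BHL} prove query lower bounds for dominant-strategy
reductions. Gergatsouli, Lucier and Tzamos \cite{GLT} prove one for BIC
reductions with exponentially large type spaces. We use the oracle model of
these papers and their method of hiding a feasible allocation. Our bound is for
BIC with a constant number of types per agent.

\section{Preliminaries}

\subsection{Notations.}

We write $[n]=\{1,\dots,n\}$. Subscripts refer to agents or to levels of the
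recursion, and superscripts to entries of an assignment problem. Thus $w^s$ is
row $s$ of a matrix $w=\{w^{st}\}$. Bold letters denote profiles, and
$\bm v_{-i}$ omits agent $i$.

\subsection{Model and definitions.}

As in \cite{BH}, a problem is a tuple $\langle\bm I,\bm J,\bm V,\bm F\rangle$.
\begin{itemize}
\item $I_i$ is the set of services for agent $i$, and
$\bm J\subseteq I_1\times\dots\times I_n$ is the set of feasible allocations.
\item $V_i$ is a set of valuations $v:I_i\to[0,1]$. For values in
$[0,v_{max}]$, all losses scale by $v_{max}$.
\item $\bm F=F_1\times\dots\times F_n$ is the prior. Except in Section
\ref{sec:sampled}, $V_i=\{v_i^1,\dots,v_i^\ell\}$ with $\ell\ge2$, and the
probabilities $f_i(s)>0$ of these valuations are known. Nothing changes if some
agents have fewer than $\ell$ valuations.
\end{itemize}

\paragraph{Algorithm and mechanism.}
An algorithm is a possibly randomized map from $\bm V$ to $\bm J$. Different
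runs use independent coins. A mechanism maps reports to an allocation
$\bm S\in\bm J$ and prices $\bm p$, and agent $i$ has utility $v_i(S_i)-p_i$.

A {\em black-box reduction} knows $\bm I$, $\bm V$ and $\bm F$, but learns about
$\bm J$ only by calling an algorithm $\A$. For every $\bm J$ and $\A$ its output
must be feasible with probability one. We count all calls, including those for
pre-computation and pricing. In statements about running time all data are
rational, and the input size includes the bit length of the values. A call, a
value query, and a draw from a prior or from an explicit rational distribution
each take one step.

\paragraph{Objective.}
For an algorithm or mechanism $\B$, let
\[
\val_i(\B)=\E_{\bm v\sim\bm F,\ \bm S\sim\B(\bm v)}[v_i(S_i)],
\qquad SW^{\B}=\sum_{i=1}^n\val_i(\B).
\]

\paragraph{Solution concepts.}
\begin{definition}
A mechanism is {\em BIC} if, for every agent $i$ and every $v_i\in V_i$,
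reporting $v_i$ maximizes the agent's expected utility. The expectation is over
the mechanism's coins and truthful reports $\bm v_{-i}\sim\bm F_{-i}$. It is
{\em individually rational (IR)} if a truthful agent has non-negative utility
in every realization.
\end{definition}

\section{Stable fractional assignments}
\label{sec:assign}

This section smooths the fractional assignment problem of \cite{BH}. The
smoothed solution still has envy-free prices. In addition, a small change in
the values changes each of its entries by only a small factor.

\subsection{Smoothed assignment problem.}

A market has $m$ buyers with demands $\alpha^s>0$ and $L\le\ell$ products with
supplies $\beta^t>0$, where $\sum_s\alpha^s=\sum_t\beta^t=1$. The values form a
matrix $w\in[0,1]^{m\times L}$. We describe a market-clearing allocation by the
lottery $q^s$ that each buyer receives:
\[
\Q=\Big\{q\ge0:\ \sum_tq^{st}=1\ \ \forall s,\quad
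\sum_s\alpha^sq^{st}=\beta^t\ \ \forall t\Big\}.
\]
Put $\ip qw=\sum_s\alpha^s\,q^s\cdot w^s$ and $\opt(w)=\max_{q\in\Q}\ip qw$.
The function $\opt$ is convex.

Let $\psi(y)$ equal $2^y$ at the integers and be linear between consecutive
integers. It is an increasing bijection from $\mathbb R$ to $(0,\infty)$, and
$\psi(y)\ge2^y$. Since $\psi'\le\psi$ on every piece,
\begin{equation}\label{eq:psi}
\psi(y-d)\ge e^{-d}\psi(y)\ge(1-d)\psi(y)\qquad\text{for } d\ge0 .
\end{equation}
Let $\varphi(z)=\int_1^z\psi^{-1}(\zeta)\,d\zeta$ for $z\ge0$. This function is
strictly convex, with minimum $\varphi(1)=0$ and with
$\varphi(0)=\int_{-\infty}^0\psi=3/2$. For $z\ge1$ we have
$\varphi(z)\le z\log_2z$. For a lottery $x$ over the products put
$R(x)=\sum_t\beta^t\varphi(x^t/\beta^t)$. Since $q^{st}\le1$, every $q\in\Q$
satisfies
\begin{equation}\label{eq:R}
0\le\sum_s\alpha^sR(q^s)\le\frac32+\sum_t\beta^t\log_2\frac1{\beta^t}\le h,
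\qquad\text{where } h=2+\lceil\log_2\ell\rceil .
\end{equation}

\begin{definition}
The {\em smoothed assignment} for $w$ at temperature $T>0$ is the unique
maximizer over $\Q$ of
\begin{equation}\label{eq:prog}
\ip qw-T\sum_s\alpha^sR(q^s).
\end{equation}
\end{definition}

All its entries are positive, because $\varphi'(0^+)=-\infty$ and $\Q$ contains
the positive matrix with all rows equal to $\beta$. So there are Lagrange
multipliers $u^s$ and $p^t$ with
\begin{equation}\label{eq:kkt}
q^{st}=\beta^t\psi(y^{st}),\qquad y^{st}=\frac{w^{st}-u^s-p^t}{T}.
\end{equation}

\begin{lemma}\label{lem:prices}
The smoothed assignment $q$ satisfies $\ip qw\ge\opt(w)-Th$. There are prices
$\pi^1,\dots,\pi^m$ such that, for all buyers $s$ and $r$,
\[
q^s\cdot w^s-\pi^s\ \ge\ q^r\cdot w^s-\pi^r
\qquad\text{and}\qquad 0\le\pi^s\le q^s\cdot w^s .
\]
For rational data, $q$ and $\pi$ can be computed exactly in time polynomial in
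the size of the data and $1/T$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:R}.

By \eqref{eq:kkt}, all partial derivatives of the concave function
$x\mapsto x\cdot(w^s-p)-TR(x)$ equal $u^s$ at $x=q^s$. Hence $q^s$ maximizes
this function over all lotteries. Let $\pi^r$ be $q^r\cdot p+TR(q^r)$ minus the
minimum of this quantity over $r$. The first inequality follows, and
$\pi\ge0$. Choosing $r$ with $\pi^r=0$ gives $q^s\cdot w^s-\pi^s\ge0$.

For the computation, note that $\sum_s\alpha^s\psi(y^{st})=1$ for every $t$. So
for any $t,t'$ some buyer has $y^{st}\ge y^{st'}$, which gives
$p^t-p^{t'}\le1$. The entries in a row of $y$ therefore differ by at most
$2/T$. As $\sum_t\beta^t\psi(y^{st})=1$, each row has a non-negative entry and
a non-positive entry. Thus $|y^{st}|\le Y:=\lceil2/T\rceil$.

We may now write $q^{st}/\beta^t=2^{-Y}+\sum_{j=-Y}^{Y-1}z_j^{st}$ with
$0\le z_j^{st}\le2^j$, and replace $\varphi(q^{st}/\beta^t)$ by
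\[
\varphi(2^{-Y})+\sum_{j=-Y}^{Y-1}\Big(jz_j^{st}+\frac{(z_j^{st})^2}{2^{j+1}}\Big).
\]
Marginal costs increase from one piece to the next. So an optimal solution
fills the pieces in order, and then the two expressions agree. This is a convex
quadratic program with rational data, and such programs can be solved exactly
in polynomial time \cite{KTK}. Finally, $p$ is read off from \eqref{eq:kkt} up
to an additive constant, which does not affect $\pi$.
\end{proof}

\subsection{Stability.}

\begin{lemma}[Stability Lemma]\label{lem:stable}
Let $q$ and $\tilde q$ be the smoothed assignments for $w$ and $\tilde w$ at
temperature $T$. If $|\tilde w^{st}-w^{st}|\le\Delta$ for all $s,t$, then
$\tilde q^{st}\ge(1-2\ell\Delta/T)\,q^{st}$ for all $s,t$.
\end{lemma}

\begin{proof}
Take multipliers as in \eqref{eq:kkt} for both problems. Put
$b^t=\tilde p^t-p^t$ and
\[
d^{st}=T(\tilde y^{st}-y^{st})=(\tilde w^{st}-w^{st})-(\tilde u^s-u^s)-b^t .
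\]
Then $\tilde q^{st}-q^{st}$ has the sign of $d^{st}$. Order the products so that
$b^1\le\dots\le b^L$.

Suppose that $b^{j+1}-b^j>2\Delta$ for some $j$, and fix a buyer $s$. Then
$d^{st}>d^{st'}$ whenever $t\le j<t'$. So either $d^{st}>0$ for all $t\le j$, or
$d^{st'}<0$ for all $t'>j$. Both $q^s$ and $\tilde q^s$ sum to one, so in either
case $\sum_{t\le j}\tilde q^{st}>\sum_{t\le j}q^{st}$. Averaging over $s$ with
weights $\alpha^s$ turns both sides into $\sum_{t\le j}\beta^t$, a
contradiction.

Hence $b^L-b^1\le2(L-1)\Delta$, and the entries in a row of $d$ differ by at
most $2L\Delta$. Each row of $d$ has a non-negative entry, again because $q^s$
and $\tilde q^s$ have equal sums. Therefore $d^{st}\ge-2\ell\Delta$ for all
$s,t$, and \eqref{eq:psi} gives the claim.
\end{proof}

\section{Reduction for social welfare}
\label{sec:main}

Fix $\epsilon\in(0,1]$. Let $D\ge1$ be the least integer with
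$(4\ell)^{-D}\le\epsilon/2$, and for $k\ge0$ set
\[
\lambda=\frac1{4n\ell},\qquad\theta=\frac{\lambda}{1+\lambda},\qquad
T_k=\frac{(2\ell)^k\,\epsilon}{10h},\qquad
N_k=\Big\lceil\frac{2\ell}{\theta T_k}\Big\rceil .
\]
The market of agent $i$ has $\ell$ buyers and $\ell$ products, with
$\alpha=\beta=f_i$. We write $q_k(w)$ and $\pi_k(w)$ for its smoothed assignment
and prices at temperature $T_k$. The agent will be clear from the context.

\subsection{Main ideas.}

Fix an algorithm $\B$, an agent $i$ and a level $k<D$.

A {\em probe} at $\bm v_{-i}$ consists of independent runs
$\bm O^t\sim\B(v_i^t,\bm v_{-i})$, one for each $t\in[\ell]$. Its {\em matrix}
is $Z^{st}=v_i^s(O_i^t)$. A {\em random probe} is a probe at
$\bm v_{-i}\sim\bm F_{-i}$. Its expected matrix $w=\E[Z]$ is the matrix of
interim values used in \cite{BH}. The identity matrix lies in $\Q$, so
\begin{equation}\label{eq:id}
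\opt(w)\ge\val_i(\B).
\end{equation}
A {\em level-$k$ pilot} for $(\B,i)$ is the sum of the matrices of $N_k-1$
independent random probes, divided by $N_k$. We denote it by $H$.

The first idea is to let the probe that decides the allocation serve as the
missing sample. In the {\em planted experiment} we draw a pilot $H$ and an
independent random probe with matrix $Z$, and put $W=H+Z/N_k$. If the agent
reports $v_i^r$, we draw $t$ from the lottery $q_k(W)^r$, choose the allocation
$\bm O^t$, and charge
\begin{equation}\label{eq:pay}
\frac{\pi_k(W)^r}{q_k(W)^r\cdot W^r}\;v_i^r(O_i^t).
\end{equation}
We read $0/0$ as $0$. By Lemma \ref{lem:prices} the fraction lies in $[0,1]$.

\begin{lemma}\label{lem:plant}
In the planted experiment, truthful reporting maximizes the expected utility of
every valuation. A truthful agent with $v_i\sim F_i$ has expected value
\[
\E\ip{q_k(W)}Z\ \ge\ \opt(w)-T_kh .
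\]
\end{lemma}

\begin{proof}
The matrix $W$ is the average of $N_k$ independent, identically distributed
matrices, one of which is $Z$. By symmetry, $\E[Z\mid W]=W$. So if the agent has
valuation $v_i^s$ and reports $v_i^r$, then given $W$ its expected value is
$q_k(W)^r\cdot W^s$ and its expected payment is $\pi_k(W)^r$. By Lemma
\ref{lem:prices}, $r=s$ is optimal. The same lemma and Jensen's inequality give
\[
\E\ip{q_k(W)}Z=\E\ip{q_k(W)}W\ge\E[\opt(W)]-T_kh\ge\opt(w)-T_kh. \qedhere
\]
\end{proof}

The second idea is that the choice of $t$ rarely needs $Z$. The entries of $W$
and $H$ differ by at most $1/N_k$, and $2\ell/(N_kT_k)\le\theta$. So Lemma
\ref{lem:stable} gives $q_k(W)\ge(1-\theta)q_k(H)$ entrywise. Define
$c_k(H,Z)$ by
\begin{equation}\label{eq:split}
q_k(W)=(1-\theta)\,q_k(H)+\theta\,c_k(H,Z).
\end{equation}
This matrix is non-negative and satisfies the equations that define $\Q$. Hence
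$c_k(H,Z)\in\Q$.

We package the second term of \eqref{eq:split} as an algorithm. Given a
level-$k$ pilot $H$, the {\em corrected algorithm} $\B[i,H]$ works as follows on
input $(v_i^r,\bm v_{-i})$. It takes a probe of $\B$ at $\bm v_{-i}$, with matrix
$Z$. It then draws $t$ from $c_k(H,Z)^r$ and returns $\bm O^t$. The pilot is
stored and shared by all runs, so one run of $\B[i,H]$ costs $\ell$ runs of
$\B$.

\begin{lemma}\label{lem:correct}
We have $\E_H[\val_j(\B[i,H])]=\val_j(\B)$ for every $j\ne i$, and
\[
\E_H[\val_i(\B[i,H])]\ \ge\ \opt(w)-T_kh/\theta .
\]
\end{lemma}

\begin{proof}
Fix $H$, $\bm v_{-i}$ and the probe. If $r\sim f_i$, then $t\sim f_i$, because
$c_k(H,Z)\in\Q$. So $\bm v_{-i}$ and the output have the same joint
distribution as under $\B$. This proves the first claim.

For the second, $H$ is independent of $Z$, so
$\E\ip{q_k(H)}Z=\E\ip{q_k(H)}w\le\opt(w)$. By \eqref{eq:split} and Lemma
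\ref{lem:plant},
\[
\theta\,\E_H[\val_i(\B[i,H])]=\theta\,\E\ip{c_k(H,Z)}Z
\ge\opt(w)-T_kh-(1-\theta)\opt(w). \qedhere
\]
\end{proof}

A correction for one agent changes the algorithm that the others face, so they
need corrections in turn. The reduction therefore draws a whole sequence of
corrections. Its distribution is chosen so that every agent sees the two terms
of \eqref{eq:split} in the right proportion.

\subsection{Black-box reduction.}

Call a sequence of agents {\em admissible} if its length is at most $D$ and no
two consecutive entries are equal. The empty sequence is admissible. Given an
algorithm $\A$, the mechanism $\M_\A$ is as follows.

\begin{enumerate}
\item Build an algorithm without looking at the reports.
\hspace*{\fill}{\bf (Pre-computation)}
\begin{enumerate}
\item Draw an admissible sequence $\sigma=(i_1,\dots,i_K)$ with probability
proportional to $\lambda^K$. If $K\ge1$, call $i_K$ the {\em last agent}. All
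other agents are {\em ordinary}.
\item Let $\B_0=\A$. For $j=1,\dots,K$, draw a level-$(j-1)$ pilot $H_j$ for
$(\B_{j-1},i_j)$, and let $\B_j=\B_{j-1}[i_j,H_j]$.
\end{enumerate}
\item Replace the report $v_i^r$ of each agent $i$, independently, by a
valuation $\tilde v_i$. \hspace*{\fill}{\bf (Decoupling)}
\begin{enumerate}
\item If $i$ is the last agent, let $\tilde v_i=v_i^r$.
\item If $i$ is ordinary and $K<D$, draw a fresh level-$K$ pilot $H'_i$ for
$(\B_K,i)$. Draw $t$ from $q_K(H'_i)^r$, and let $\tilde v_i=v_i^t$.
\item If $i$ is ordinary and $K=D$, draw $\tilde v_i\sim F_i$.
\end{enumerate}
\item Run $\B_K(\tilde{\bm v})$ once and use its output $\bm S$.
\hspace*{\fill}{\bf (Allocation)}
\item Charge each agent $i$. \hspace*{\fill}{\bf (Pricing)}
\begin{enumerate}
\item The last agent pays \eqref{eq:pay} at level $K-1$. The pilot is $H_K$,
and the probe is the probe of $\B_{K-1}$ taken by the run in step 3.
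\item If $i$ is ordinary and $K<D$, let $\tilde v_i=v_i^t$. Put
$\bm O^t=\bm S$, and complete it to a probe of $\B_K$ at $\tilde{\bm v}_{-i}$
with $\ell-1$ fresh runs. The agent pays \eqref{eq:pay} at level $K$, with this
probe and the pilot $H'_i$.
\item If $i$ is ordinary and $K=D$, it pays nothing.
\end{enumerate}
\end{enumerate}

\begin{theorem}\label{thm:main}
Consider $n$ agents with independent, known priors, each supported on at most
$\ell$ valuations with values in $[0,1]$. For every algorithm $\A$ and every
$\epsilon\in(0,1]$:
\begin{enumerate}
\item $\M_\A$ is exactly BIC and IR. Its prices are non-negative, and its
allocation is one that $\A$ returned.
\item $\val_i(\M_\A)\ge\val_i(\A)-\epsilon$ for every agent $i$. In particular,
$SW^{\M_\A}\ge SW^\A-n\epsilon$.
\item Every execution makes $O(n^2\ell^3\log\ell/\epsilon)$ calls to $\A$, and
takes time polynomial in the input size and $1/\epsilon$.
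\end{enumerate}
\end{theorem}

\begin{proof}
By induction on $j$, every output of $\B_j$ is an output of $\A$. So the
allocation is feasible.

\paragraph{Individual rationality.}
Every price is the reported value of the allocated service multiplied by a
number in $[0,1]$.

\paragraph{Bayesian incentive compatibility.}
Fix an agent $i$ and its report $v_i^r$, and let the others be truthful. Let
$\sigma^-$ be $\sigma$ with its final entry deleted if that entry is $i$, and
let $\sigma^-=\sigma$ otherwise. Condition on $\sigma^-=\tau$, and let $k$ be
the length of $\tau$. This event does not depend on the reports.

If $k=D$, then $\sigma=\tau$ and agent $i$ is ordinary. Its report does not
affect the allocation, and it pays nothing.

Let $k<D$. Then $\sigma$ is either $\tau$ or the extension $(\tau,i)$. Both are
admissible and their weights are in the ratio $1:\lambda$, so their conditional
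probabilities are $1-\theta$ and $\theta$. The pilots $H_1,\dots,H_k$ have the
same distribution in the two cases. We condition on them as well. This fixes
$\B=\B_k$ and leaves the two probabilities unchanged. We claim that agent $i$
now faces exactly the level-$k$ planted experiment for $\B$.

Given everything drawn in step 1, the valuations $\tilde v_j$, $j\ne i$, are
independent and $\tilde v_j\sim F_j$. This is immediate in steps 2(a) and 2(c).
In step 2(b) it holds because $q_K(H'_j)\in\Q$. Now consider the two cases.
\begin{itemize}
\item If $\sigma=\tau$, then $H=H'_i$ is a level-$k$ pilot for $(\B,i)$, and
$t$ is drawn from $q_k(H)^r$. The pair $(H,t)$ is independent of
$\tilde{\bm v}_{-i}$. Whatever $t$ is, steps 3 and 4(b) together run $\B$ once on
each input $(v_i^{t'},\tilde{\bm v}_{-i})$, $t'\in[\ell]$. So these runs form a
random probe that is independent of $(H,t)$, and $\bm S=\bm O^t$.
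\item If $\sigma=(\tau,i)$, then $H=H_{k+1}$ is a level-$k$ pilot for $(\B,i)$.
The pilots of the other agents depend on $H$. Nevertheless, as noted above,
$\tilde{\bm v}_{-i}\sim\bm F_{-i}$ given $H$. So the run of $\B[i,H]$ in step 3
takes a random probe of $\B$ that is independent of $H$. It draws $t$ from
$c_k(H,Z)^r$ and returns $\bm S=\bm O^t$.
\end{itemize}
The pilot and the probe have the same joint distribution in the two cases.
Given both of them, $t$ therefore has distribution
\[
(1-\theta)\,q_k(H)^r+\theta\,c_k(H,Z)^r=q_k(W)^r .
\]
The price is \eqref{eq:pay} in both cases. This proves the claim. By Lemma
\ref{lem:plant}, truthful reporting is optimal under each conditioning, and
hence in expectation.

\paragraph{Social welfare.}
Suppose that $\sigma^-=(i_1,\dots,i_k)$ with $k<D$. Applying Lemma
\ref{lem:correct} and \eqref{eq:id} at each of the $k$ corrections gives
\[
\E[\val_i(\B_k)]\ \ge\ \val_i(\A)-\frac h\theta\sum_{j\le k:\ i_j=i}T_{j-1}.
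\]
By the claim, Lemma \ref{lem:plant} and \eqref{eq:id}, the conditional expected
value of agent $i$ is at least $\E[\val_i(\B_k)]-T_kh$. If instead $\sigma^-$
has length $D$, then $K=D$ and the agent loses at most $1$. Since $\sigma^-$ is
a prefix of $\sigma$ and $T_k$ increases with $k$,
\begin{equation}\label{eq:loss}
\val_i(\A)-\val_i(\M_\A)\le\Prob[K=D]+h\,\E[T_K]
+\frac h\theta\sum_{j\ge1}T_{j-1}\Prob[K\ge j,\ i_j=i].
\end{equation}

The empty sequence has weight $1$, so each sequence of length $k$ has
probability at most $\lambda^k$. Hence
$\Prob[K=k]\le(n\lambda)^k=(4\ell)^{-k}$. As $n\lambda\le1/8$, we also have
\begin{equation}\label{eq:occ}
\Prob[K\ge j,\ i_j=i]\le\sum_{k\ge j}n^{k-1}\lambda^k
\le\frac87\,\lambda\,(4\ell)^{-(j-1)} .
\end{equation}
The first term of \eqref{eq:loss} is thus at most $\epsilon/2$. The second is at
most $hT_0\sum_k2^{-k}=2hT_0$. The third is at most
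$\frac87\cdot\frac\lambda\theta\cdot2hT_0<3hT_0$, because
$\lambda/\theta=1+\lambda\le9/8$. The total is at most
$\epsilon/2+5hT_0=\epsilon$.

\paragraph{Number of calls.}
One run of $\B_k$ makes $\ell^k$ calls to $\A$. For $k<D$ we have
$(4\ell)^k<2/\epsilon$. So $T_k<1$, and $N_k\le4\ell/(\theta T_k)$. A level-$k$
pilot for $\B_k$ together with one more probe therefore costs at most
\[
N_k\,\ell^{k+1}\le2^{-k}C\ \text{ calls},\qquad\text{where }
C=\frac{40\,(4n\ell+1)\,\ell^2h}{\epsilon}.
\]
Step 1 costs at most $2C$. Steps 2 and 4 together cost at most $nC$. Step 3
costs at most $\ell^D\le2\ell/\epsilon$. The sum is
$O(n^2\ell^3\log\ell/\epsilon)$.

To draw $\sigma$, first draw $K$, using that there are $n(n-1)^{k-1}$ admissible
sequences of each length $1\le k\le D$. Then draw the entries one at a time. The
remaining work consists of polynomially many smoothed assignment problems at
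temperatures at least $T_0$. By Lemma \ref{lem:prices} this takes polynomial
time.
\end{proof}

\section{Reduction for sampled priors}
\label{sec:sampled}

The probabilities $f_i(s)$ were used only to set up the markets. We now replace
those markets by the replica--surrogate markets of \cite{HKM}. This costs no
additional calls for finite supports, because Lemma \ref{lem:stable} does not
depend on the number of buyers.

In this section $V_i$ may be infinite, the priors are given by sampling oracles,
and all functions involved are assumed to be measurable. For independent draws
$a_1,\dots,a_m,b_1,\dots,b_m$ from $F_i$, let
\[
\omega_i(m)=\E\Big[\min_\rho\frac1m\sum_{s=1}^m\|a_s-b_{\rho(s)}\|_\infty\Big],
\]
where $\rho$ ranges over the permutations of $[m]$.

\begin{theorem}\label{thm:sampled}
Suppose that the priors are independent and can be sampled, and that values lie
in $[0,1]$. Let $m\ge2$ and $\epsilon\in(0,1]$. Let $\ell=m$, or, if samples can
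be tested for equality, let $\ell\ge2$ be any known bound on the support sizes.
There is an exactly BIC and IR reduction with non-negative prices whose
mechanism $\M$ satisfies
\[
\val_i(\M)\ge\val_i(\A)-\epsilon-2\omega_i(m)\qquad\text{for all } i .
\]
Every execution makes $O(n^2\ell^3\log\ell/\epsilon)$ calls to $\A$ and draws
$\mathrm{poly}(n,m,\ell,1/\epsilon)$ samples.
\end{theorem}

\begin{proof}
We keep the parameters and the four steps of Section \ref{sec:main}, and change
three definitions.

\paragraph{Pilots.}
A pilot for $(\B,i)$ begins by drawing $m$ fresh {\em surrogates} from $F_i$,
each with supply $1/m$. If $\ell$ is a bound on the support sizes, equal
surrogates are merged. This gives products $z^1,\dots,z^L$, $L\le\ell$, with
supplies $\beta$. Every probe that belongs to or is used with this pilot
consists of the runs $\bm O^t\sim\B(z^t,\bm v_{-i})$, $t\in[L]$. Step 2(b) sets
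$\tilde v_i=z^t$. We store the allocations of the probes. So the row
$Z(v)=(v(O_i^t))_t$, and likewise $H(v)$ and $W(v)$, is available for every
$v\in V_i$.

\paragraph{Lotteries.}
Whenever a lottery is needed for a valuation $v$, draw $m-1$ fresh
{\em replicas} from $F_i$. Form a market whose first buyer is $v$ and whose other
buyers are the replicas, each with demand $1/m$. The rows of these $m$
valuations give matrices $H$, $Z$ and $W$. Use the first row of $q_k(H)$,
$c_k(H,Z)$ or $q_k(W)$, as appropriate. By Lemma \ref{lem:stable},
\eqref{eq:split} still holds with $c_k(H,Z)\in\Q$.

\paragraph{Prices.}
We use VCG prices, with the same replicas as in the lottery. Write $m$ times the
objective \eqref{eq:prog} for $W$ as $q^1\cdot W(v)+g(q)$, where $g$ does not
depend on the report $v$. In \eqref{eq:pay} use the first row and the price
\[
\pi=\max_{q\in\Q}g(q)-g(q_k(W))\ \ge\ 0 .
\]
If a report leads to $q$, then a valuation $v'$ has
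$q^1\cdot W(v')-\pi=q^1\cdot W(v')+g(q)-\max g$. The report $v'$ maximizes this
expression over all $q\in\Q$. The maximum is non-negative, since $W(v')\ge0$.
These two facts take the place of the price inequalities in Lemma
\ref{lem:prices}. In particular the mechanism is IR.

\paragraph{Incentives.}
In the planted experiment, condition on the surrogates, the replicas and the
unordered collection of the $N_k$ probes. Then $Z(v)$ has mean $W(v)$ for every
$v$. So truthful reporting is optimal, as in Lemma \ref{lem:plant}.

Next let $v\sim F_i$, and fix the pilot and, if there is one, the probe. The $m$
buyers are exchangeable. Permuting them permutes the rows of a smoothed
assignment, because the maximizer is unique. Hence the first row of each of our
three matrices has mean $\beta$, that is, $t\sim\beta$. Averaging over the
surrogates gives $z^t\sim F_i$. The pilots of step 2 use fresh surrogates. So,
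given step 1, the valuations $\tilde v_j$ of truthful agents are again
independent with $\tilde v_j\sim F_j$. The proof of BIC in Theorem
\ref{thm:main} used only this fact, identity \eqref{eq:split} and the
truthfulness of the planted experiment. It therefore applies here.

\paragraph{Welfare and cost.}
Since $t\sim\beta$ given the pilot, $\bm v_{-i}$ and the probe, averaging over
the surrogates also gives $\E_H[\val_j(\B[i,H])]=\val_j(\B)$ for $j\ne i$.

Let $w$ be the expectation of $Z$ given the surrogates and the $m$ buyers. By
exchangeability, the first buyer's expected value equals the expected average
value of all buyers. We may thus carry out the calculations of Lemmas
\ref{lem:plant} and \ref{lem:correct} given the surrogates and the buyers, and
then average. Both inequalities hold with $\E[\opt(w)]$ in place of $\opt(w)$.

A buyer $a$ matched to a surrogate $b$ values its allocation at least as much as
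$b$ does, less $\|a-b\|_\infty$. So \eqref{eq:id} becomes
$\E[\opt(w)]\ge\val_i(\B)-\omega_i(m)$. The derivation of \eqref{eq:loss} uses
\eqref{eq:id} once for the planted experiment and at most once for each
occurrence of $i$ in $\sigma$. By \eqref{eq:occ}, the expected number of
occurrences is at most $(8/7)^2\lambda<1$. So the additional loss is at most
$2\omega_i(m)$.

A probe still consists of at most $\ell$ runs, so the bound on the calls is
unchanged. Each random probe needs $n-1$ samples, and each list of surrogates or
replicas needs at most $m$.
\end{proof}

\begin{corollary}\label{cor:sampled}
In the setting of Theorem \ref{thm:sampled}, exact BIC and IR can be achieved
with a loss of at most $\epsilon$ per agent and the following number of calls in
every execution:
\begin{enumerate}
\item $O(n^2\ell^3\log\ell/\epsilon)$, if each support is known to have size at
most $\ell$ and samples can be tested for equality;
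\item $\mathrm{poly}(n,\kappa,1/\epsilon)$, if each $V_i$ is known to have a
partition into at most $\kappa$ sets of diameter at most $\epsilon/5$ in
$\|\cdot\|_\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, partition the support into singletons and put $\kappa=\ell$.
Let the parts have probabilities $\mu_1,\dots,\mu_\kappa$. Match the two samples
within parts as far as possible. The unmatched fraction is half the
$\ell_1$-distance between their frequency vectors. Its mean is at most
$\frac12\sum_j\sqrt{2\mu_j/m}\le\sqrt{\kappa/m}$. So
$\omega_i(m)\le2\epsilon/5$ for $m=\lceil25\kappa/\epsilon^2\rceil$. Apply
Theorem \ref{thm:sampled} with $\epsilon/5$ in place of $\epsilon$.
\end{proof}

\section{Complementary lower bound}

We return to known, finite priors, and show that the exponent of $1/\epsilon$ in
Theorem \ref{thm:main} cannot be lowered. The bound does not assume IR. It
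allows the number of calls to be bounded only in expectation over the truthful
profile and the coins. It also holds if $\bm J$ is promised to be
{\em downward-closed}, meaning that any agent's service may be replaced by a
null service $\phi$ of value $0$.

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there are an integer $\ell$ and a constant $c>0$ with
the following property. For every $n$ there are services and uniform priors on
$\ell$ valuations, with values in $[0,1]$, such that the following holds. If a
black-box reduction is BIC and makes at most $\frac16\ell^{(1-\eta)n}$ expected
calls for every downward-closed $\bm J$ and deterministic $\A$, then for one such
pair its mechanism $\M$ has
\[
SW^\M\le SW^\A-c\,n\,\ell^{-n}.
\]
Consequently, a BIC reduction that always loses at most $n\epsilon$ needs
$\Omega(\epsilon^{-(1-\eta)})$ expected calls on some instance with
$n=O(\log(1/\epsilon))$. The implied constants depend only on $\eta$.
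\end{theorem}

The algorithm in the proof gains a little welfare at one hidden profile, by
using an allocation that certain hidden types like even more. A BIC mechanism
that uses this allocation must also give it to those types. It can rarely find
the allocation on a profile where doing so is worthwhile.

\begin{proof}
Fix an integer $g>3/\eta$ and put $\gamma=1/g$. Since $3\gamma<\eta$, we can
choose $\ell>g$ so large that
\begin{equation}\label{eq:ell}
2\Big(\frac g{\ell-1}\Big)^{1-3\gamma}\le\ell^{-(1-\eta)} .
\end{equation}

\paragraph{The instances.}
Agent $i$ has a uniformly random type $s_i\in[\ell]$. Its services are $\phi$, a
{\em default} service worth $1-2\gamma$ to every type, and a {\em special}
service $(r,U)$ for each $r\in[\ell]$ and each
$U\subseteq[\ell]\setminus\{r\}$ of size $g$. The service $(r,U)$ is worth $1$
to the types in $U$, worth $1-\gamma$ to type $r$, and worth $0$ to the other
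types.

Draw a special service $(r_i,U_i)$ for each agent, uniformly and independently.
Let $\bm S^*$ be the resulting allocation, and let $\bm S^0$ give everyone the
default service. The set $\bm J$ is the downward closure of
$\{\bm S^0,\bm S^*\}$. The algorithm $\A$ returns $\bm S^*$ on the profile
$\bm r=(r_1,\dots,r_n)$, and $\bm S^0$ on all others. Thus
\begin{equation}\label{eq:swa}
SW^\A=(1-2\gamma)n+\gamma n\ell^{-n}.
\end{equation}
We also use the instance in which the algorithm $\A_0$ always returns $\bm S^0$
and only the downward closure of $\bm S^0$ is feasible.

\paragraph{What BIC implies.}
Fix $\bm S^*$, and let $X_i$ indicate that $\M$ gives agent $i$ its special
service. A type $s\in U_i$ values this service $\gamma$ more than type $r_i$
does, and the two types agree on the other feasible services. Adding the two
incentive constraints between them gives
$\E[X_i\mid s_i=s]\ge\E[X_i\mid s_i=r_i]$. Averaging over the $g$ types in $U_i$,
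we get
\[
\E\big[X_i\,(\gamma\mathbf 1[s_i\in U_i]-\mathbf 1[s_i=r_i])\big]\ge0 .
\]
Therefore $SW^\M-(1-2\gamma)n\le\E[\sum_iG_i]$, where
\[
G_i=v_i(S_i)-(1-2\gamma)
+X_i\,(\gamma\mathbf 1[s_i\in U_i]-\mathbf 1[s_i=r_i]).
\]

If nobody receives a special service, then every $G_i\le0$. Otherwise, by
feasibility, nobody receives the default service. In that case $G_i\le3\gamma$
if $s_i\in U_i$, and $G_i\le-(1-2\gamma)$ if $s_i\notin U_i$. With
$a=|\{i:s_i\in U_i\}|$ this gives
\[
\sum_iG_i\le3\gamma n-(1+\gamma)(n-a).
\]
So $\sum_iG_i\le3\gamma n$ always. Moreover, the sum is positive only if a
special service is allocated and $a\ge(1-3\gamma)n$.

\paragraph{What the calls reveal.}
Now let $\bm S^*$ be random. Run the reduction on $\A_0$ with the same profile
$\bm s$ and the same coins, and let $\mathcal E$ be the event that this run
calls the algorithm on $\bm r$. The run is independent of $\bm S^*$, so
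\[
\Prob[\mathcal E]\le\tfrac16\,\ell^{(1-\eta)n}\,\ell^{-n}.
\]
Outside $\mathcal E$ the runs on $\A$ and $\A_0$ coincide. Their output must be
feasible in the instance of $\A_0$, so it contains no special service.

The event $\mathcal E$ is determined by $\bm s$, $\bm r$ and the coins. Given
these, the events $s_i\in U_i$ are independent, and each has probability at most
$g/(\ell-1)$. By a union bound over sets of agents and \eqref{eq:ell}, the
conditional probability that $a\ge(1-3\gamma)n$ is at most
\[
2^n\Big(\frac g{\ell-1}\Big)^{(1-3\gamma)n}\le\ell^{-(1-\eta)n}.
\]
On average over $\bm S^*$, we conclude that
\[
SW^\M-(1-2\gamma)n\ \le\ 3\gamma n\cdot\tfrac16\,\ell^{-n}
=\tfrac\gamma2\,n\,\ell^{-n}.
\]
Some fixed $\bm S^*$ satisfies this inequality. Together with \eqref{eq:swa},
this proves the first claim with $c=\gamma/2$.

For the last claim, let $\epsilon<c/\ell$ and take the largest $n$ with
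$c\ell^{-n}>\epsilon$. Then $n=O(\log(1/\epsilon))$ and
$\ell^n\ge c/(\ell\epsilon)$. A BIC reduction that loses at most $n\epsilon$
must make more than $\frac16\ell^{(1-\eta)n}=\Omega(\epsilon^{-(1-\eta)})$
expected calls on some instance.
\end{proof}

In these instances $\ell$ is constant and $n$ is logarithmic in $1/\epsilon$. So
a factor $\mathrm{poly}(n,\ell)$ cannot make up for an exponent of $1/\epsilon$
below one. For reductions with no loss, the bound is close to exhaustive search.
Indeed, $\ell^n$ calls suffice to run $\A$ on every profile, and the VCG
mechanism over the returned allocations then loses nothing.

\end{document}
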